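# A Conditional $\sqrt{d\tau}$ Threshold for Parallel Approximation of the John Ellipsoid at Treewidth $\tau=d^t$

Claude

*Autonomous unpublished manuscript*

## Abstract

The John ellipsoid is the largest ellipsoid inside a convex body. For a polytope $\{x\in\mathbb R^d:\|Ax\|_\infty\le1\}$ with $n$ constraints, Cao, Li, Song, Yang and Zhou compute a $(1+\epsilon)$-approximate John ellipsoid in $O(\epsilon^{-1}\log(n/d))$ iterations, which are cheap when $A$ is sparse or has small treewidth $\tau$. Their guarantee controls volume and rounding. We ask how well so few iterations can recover the *shape* of the true John ellipsoid, measured by distortion.

We show that their treewidth algorithm can have distortion $\Omega(\epsilon d/\log d)$ even when $\tau=1$. Given a tree decomposition, a variant achieves distortion $O(\sqrt{d\tau})$ in $O(\log n)$ iterations. Our main result is that this exponent is optimal for polynomial treewidth, unless $\mathsf{EXP}=\mathsf{PSPACE}$. Under that assumption, for fixed $t\in(0,1]$ and $\delta>0$, no deterministic algorithm of polylogarithmic depth achieves distortion $d^{(1+t)/2-\delta}$, even when $\tau\le d^t$ and $\mathrm{nnz}(A)\le d^{1+t}$. Unconditionally, for $33\le\tau\le\epsilon d/24$ and $\epsilon\le1/2$, knowing the rows only up to factors $1+\epsilon$ can force distortion $\Omega(\sqrt{\epsilon d\tau})$.

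## 1 Introduction

Every convex body contains a unique ellipsoid of maximum volume [Joh48]. It is a standard tool for rounding, sampling and experimental design [Tod16]. We consider the polytope $P=\{x\in\mathbb R^d:\|Ax\|_\infty\le1\}$, where $A\in\mathbb R^{n\times d}$ has rank $d$ and rows $a_i^\top$. Its John ellipsoid is $E_*=\{x:x^\top Q_*x\le1\}$.

The fixed-point method of [CCLY19] uses $O(\epsilon^{-1}\log(n/d))$ leverage score computations. It finds weights $w\ge0$ such that $Q=A^\top\mathrm{diag}(w)A$ satisfies

$$\sum_iw_i=d,\qquad a_i^\top Q^{-1}a_i\le1+\epsilon\quad\text{for all }i.\tag{1}$$

Cao, Li, Song, Yang and Zhou [CLS+25] keep this iteration count. They reduce the cost per iteration to $\widetilde O(\epsilon^{-1}\mathrm{nnz}(A)+\epsilon^{-2}d^\omega)$, or to $O(n\tau^2)$ when the dual graph of $A$ has treewidth $\tau$. They leave lower bounds for future work.

Condition (1) says that $E=\{x:x^\top Qx\le1\}$ rounds $P$ and has nearly the right volume radius. It does not say that $E$ resembles $E_*$. The *distortion* of $Q$ is the least $\beta$ such that $cE\subseteq E_*\subseteq\beta cE$ for some $c>0$. We study how small it can be made in polylogarithmically many iterations, and whether sparsity or treewidth helps.

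| Setting | Distortion | Reference |
|---|---|---|
| Any weights satisfying (1) | at most $2+\epsilon d$ | Lemma 3.2 |
| Treewidth algorithm of [CLS+25], $T$ iterations, $\tau=1$ | can be $d/(64T)$ or more | Theorem 1.4 |
| $O(\log n)$ iterations | at most $\min\{\sqrt n,6\sqrt{d\tau}\}$ | Theorem 1.3 |
| Deterministic polylogarithmic depth, $\tau\le d^t$, $\mathrm{nnz}(A)\le d^{1+t}$ | $d^{(1+t)/2-\delta}$ implies $\mathsf{EXP}=\mathsf{PSPACE}$ | Theorem 1.1 |

### 1.1 Lower Bounds for Structured Polytopes

The first result places no restriction on the form of an iteration. It covers every method that performs polylogarithmically many rounds of rational linear algebra on numbers of polynomial length.

**Theorem 1.1 (Main result I, depth lower bound).** *Fix $t\in(0,1]$ and $\delta>0$. Consider rational rank-$d$ matrices with $\mathrm{nnz}(A)\le d^{1+t}$, given with a smooth tree decomposition of width at most $d^t$. Suppose a deterministic algorithm of polylogarithmic depth, or equivalently polylogarithmic space, always outputs a matrix $Q\succ0$ of distortion at most $d^{(1+t)/2-\delta}$. Then every language in $\mathsf P$ can be decided in polylogarithmic space, and hence $\mathsf{EXP}=\mathsf{PSPACE}$.*

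*If the algorithm is a randomized circuit of polylogarithmic depth with failure probability at most $1/100$, then every language in $\mathsf P$ has randomized circuits of polylogarithmic depth.*

The underlying geometric obstruction needs no assumption.

**Theorem 1.2 (Main result II, unconditional obstruction).** *Let $\epsilon\in(0,1/2]$, $\tau\ge33$ and $d\ge24\tau/\epsilon$. There is a finite family of rank-$d$ matrices with $d$ columns, at most three nonzeros per row, and treewidth at most $\tau$, with the following properties.*

- *Any two members differ only by scaling rows by factors between $1/(1+\epsilon)$ and $1+\epsilon$.*
- *Every $Q\succ0$ has distortion $\Omega(\sqrt{\epsilon d\tau})$ for some member.*

### 1.2 Algorithms for Small Treewidth

Either structural assumption in Theorem 1.1 suffices to reach distortion $O(d^{(1+t)/2})$.

**Theorem 1.3 (Matching upper bound).** *Given a smooth tree decomposition of width $\tau\ge1$, a deterministic algorithm finds a matrix of distortion at most $6\sqrt{d\tau}$. It uses $O(\log n)$ iterations and $\widetilde O(n\tau^2)$ arithmetic operations, and has polylogarithmic depth on rational inputs. The matrix $A^\top A$ has distortion at most $\sqrt n$.*

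The existing treewidth algorithm can be much worse.

**Theorem 1.4 (An example of treewidth one).** *For every even $d\ge4$ and every $T\ge1$, there is a matrix with $n=d(d-2)$ rows and treewidth $1$ on which Algorithm 3 of [CLS+25], averaging $T$ iterates, has distortion at least $d/(64T)$.*

With $T=\Theta(\epsilon^{-1}\log(n/d))$ this is $\Omega(\epsilon d/\log d)$, which nearly matches the upper bound $2+\epsilon d$.

**Roadmap.** Section 2 fixes notation, and Section 3 gives basic facts about distortion. Section 4 outlines the proofs. Sections 5 and 6 prove Theorems 1.2 and 1.1. Section 7 proves Theorems 1.3 and 1.4, and Section 8 concludes. The appendix contains related work, two deferred proofs, and limitations.

## 2 Preliminaries

### 2.1 Notations

We write $Q(x)=x^\top Qx$ and $\sigma_i(w)=a_i^\top(A^\top\mathrm{diag}(w)A)^{-1}a_i$. We assume that $A$ has no zero rows, so $n\le\mathrm{nnz}(A)$. For $Q\succ0$, the conditions $aa^\top\preceq cQ$ and $a^\top Q^{-1}a\le c$ are equivalent. The leverage scores $w_i\sigma_i(w)$ lie in $[0,1]$ and sum to the rank.

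### 2.2 Treewidth

The *dual graph* of $A$ has the columns as vertices. Two columns are adjacent if some row is nonzero in both. The support of a row is a clique, so it lies in a bag of any tree decomposition.

A decomposition of width $\tau$ is *smooth* if all bags have $\tau+1$ vertices and adjacent bags share $\tau$ vertices. It then has $d-\tau$ bags. Every decomposition can be made smooth without increasing its width [Bod96].

### 2.3 Depth and Space

Circuits have fan-in two and are uniform, meaning that they can be described in polylogarithmic space. Polylogarithmic depth and polylogarithmic space define the same class of functions [Bor77]. This class is closed under composition through strings of quasi-polynomial length. It contains rank, determinant and inversion for rational matrices [BGH82].

Evaluating a circuit of NAND gates and constants is $\mathsf P$-complete [Lad75]. If this can be done in polylogarithmic space, then padding gives $\mathsf{EXP}=\mathsf{PSPACE}$.

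## 3 Problem Formulation

**Lemma 3.1 (John weights [Joh48, Tod16]).** *The matrix $Q_*^{-1}$ is the unique maximizer of $\log\det X$ over $X\succ0$ subject to $a_i^\top Xa_i\le1$ for all $i$. There is $w^*\ge0$ with $Q_*=A^\top\mathrm{diag}(w^*)A$ and $\sum_iw_i^*=d$, such that $a_i^\top Q_*^{-1}a_i=1$ whenever $w_i^*>0$.*

A matrix $Q$ has distortion at most $\sqrt D$ exactly when $\alpha Q_*\preceq Q\preceq\alpha DQ_*$ for some $\alpha>0$.

**Lemma 3.2 (Trace bound, folklore).** *If $Q,Q'\succ0$ and $\mathrm{tr}(Q^{-1}Q')+\mathrm{tr}(Q'^{-1}Q)\le2d+\Delta$, then every eigenvalue $\lambda$ of $Q^{-1}Q'$ satisfies $\lambda+1/\lambda\le2+\Delta$. In particular, (1) implies distortion at most $2+\epsilon d$.*

*Proof.* The nonnegative numbers $\lambda+1/\lambda-2$ sum to at most $\Delta$. Under (1), we have $\mathrm{tr}(Q_*^{-1}Q)=\sum_iw_ia_i^\top Q_*^{-1}a_i\le d$ and $\mathrm{tr}(Q^{-1}Q_*)=\sum_iw_i^*a_i^\top Q^{-1}a_i\le(1+\epsilon)d$. ∎

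## 4 Technical Overview

**Hiding two directions.** Since $E_*\subseteq P\subseteq\sqrt dE_*$, the polytope fixes each width of $E_*$ up to a factor $\sqrt d$. Hiding the length of one known axis therefore cannot give a stronger bound.

We instead hide two directions in one subspace of dimension $k+1\approx\tau$. Almost $d$ auxiliary coordinates squeeze the ellipsoid along a hidden axis $e_j$. Other constraints stretch it along a hidden sign vector $v$. Together they give distortion about $\sqrt{dk}$. No ellipsoid can prepare for all pairs $(j,v)$, because a random sign vector typically sees a constant fraction of the trace of a quadratic form.

**Letting a circuit choose.** The sum-check protocol turns a circuit into a network of maxima and averages. We embed that network exactly in a John ellipsoid problem, where its outputs select $j$ and $v$.

**Decoding.** An ellipsoid of small distortion need not reveal any single bit of $(j,v)$. It does exclude a constant fraction of the possibilities. From such exclusions we obtain a short description of all gate values. We find this description by exhaustive search and check it against the circuit.

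## 5 Analysis of the Hard Family

### 5.1 Mixed Programs

A *mixed program* has positive scalar variables $x_c$ with integer multiplicities $\mu_c\ge1$, and a matrix variable $Z\succ0$ of order $k+1$. It has the form

$$\text{maximize }\sum_c\mu_c\log x_c+\log\det Z\quad\text{subject to}\quad\sum_c\beta_{ic}x_c+b_i^\top Zb_i\le\rho_i,$$

where $\beta_{ic}\ge0$ and $\rho_i>0$.

Its matrix $A$ has $\mu_c$ scalar columns for each $c$, and $k+1$ further columns called the *core*. Suppose constraint $i$ involves $h$ scalar columns. Take a Sylvester Hadamard matrix of order between $h+1$ and $2(h+1)$. Assign distinct columns of it to these $h$ columns and to the core as a whole.

Each Hadamard row then gives a row of $A$. It has entries $\pm\sqrt{\beta_{ic}/(\mu_c\rho_i)}$ in the scalar columns and $\pm b_i/\sqrt{\rho_i}$ in the core, with the assigned signs.

**Lemma 5.1 (Realization).** *If $(x,Z)$ is optimal for the mixed program, then $A$ has full column rank and the core block of $Q_*$ is $Z^{-1}$.*

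*Proof.* A feasible pair $(x,Z)$ gives the matrix $X=\bigoplus_cx_cI_{\mu_c}\oplus Z$. It is feasible in Lemma 3.1 and has the same objective value.

Conversely, take any feasible $X$. Let $Z$ be its core block, and let $x_c$ be the mean of its diagonal entries belonging to $c$. Average $a^\top Xa\le1$ over the rows coming from constraint $i$. The cross terms cancel by orthogonality, and what remains is constraint $i$. By Fischer's inequality and the AM–GM inequality, the objective of $(x,Z)$ is at least $\log\det X$.

The two optimal values therefore agree. They are finite, so $A$ has full column rank. Uniqueness in Lemma 3.1 finishes the proof. ∎

**Lemma 5.2 (Rounding the entries).** *Change each magnitude $\sqrt{\beta_{ic}/(\mu_c\rho_i)}$ and $1/\sqrt{\rho_i}$ by a factor within $1\pm1/(24d^2)$. Then the new John matrix lies between $Q_*/2$ and $2Q_*$.*

The proof is in Appendix B.

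### 5.2 Switches

A *switch* consists of candidate vectors $b_\pi\in\mathbb Z^{k+1}$, indexed by $\pi\in\{0,1\}^\ell$, and a selected index $\pi^*$. For a collection of switches, let $\Lambda=\sum b_{\pi^*}b_{\pi^*}^\top$, with one term per switch.

**Lemma 5.3 (Selection).** *Suppose $\Lambda\succ0$ and every candidate $b$ satisfies $b^\top\Lambda^{-1}b\le\gamma\le1/2$. Then there are $Z\succ0$ and, for each switch, a number $s\in[1/2,1]$, such that*

$$s+b_{\pi^*}^\top Zb_{\pi^*}=1,\qquad s+b_\pi^\top Zb_\pi\le1+\gamma\ \text{ for all }\pi,\qquad Z^{-1}=\sum\frac{b_{\pi^*}b_{\pi^*}^\top}{s}.$$

*In particular, $\Lambda\preceq Z^{-1}\preceq2\Lambda$.*

*Proof.* Maximize $\log\det Z+\sum\log(1-b_{\pi^*}^\top Zb_{\pi^*})$. The domain is bounded because $\Lambda\succ0$, and the function tends to $-\infty$ at its boundary. So a maximizer exists.

Put $s=1-b_{\pi^*}^\top Zb_{\pi^*}\in(0,1]$. Stationarity gives the formula for $Z^{-1}$, and hence $Z\preceq\Lambda^{-1}$. Thus $b^\top Zb\le\gamma$ for every candidate, which gives the remaining claims. ∎

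### 5.3 The Hidden Directions

Let $k=2^\nu\ge32$ and $R\ge k$, and index the core by $0,\dots,k$. A *seed* is a string $y\in\{0,1\}^{5\nu}$.

Its first $\nu$ bits name an index $j\in\{1,\dots,k\}$. Its other bits name a polynomial of degree at most three over $\mathrm{GF}(k)$. For $1\le a\le k$, let $v_a=(-1)^{c_a}$, where $c_a$ is the first bit of the value of this polynomial at the $a$-th field element. Put $v=(1,v_1,\dots,v_k)$.

Each $c_a$ is a parity of seed bits. For a uniform seed, the signs $v_1,\dots,v_k$ are uniform, 4-wise independent, and independent of $j$.

Take $K$ copies of the following collection:

- one switch whose two candidates both equal $e_0$, with selected index $0$;
- for each $1\le a\le k$, a switch with candidates $e_a-e_0$ and $e_a+e_0$, selecting $e_a-v_ae_0$;
- $R$ switches with candidates $e_1,\dots,e_k$, each selecting $e_j$.

The resulting quadratic form is

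$$\Lambda_y(z)=K\Big(z_0^2+\sum_{a=1}^k(z_a-v_az_0)^2+Rz_j^2\Big).$$

The vectors $e_0$ and $e_a-v_ae_0$ form a basis. In this basis, every candidate has a coefficient vector of squared norm at most $5$. Therefore

$$b^\top\Lambda_y^{-1}b\le5/K\quad\text{for every candidate }b.\tag{2}$$

We say that $Q\succ0$ *accepts* $y$ if its core block satisfies $Q(v)\le\frac k8Q(e_j)$.

**Lemma 5.4 (Exclusion).**

1. *Every $Q\succ0$ rejects at least a $1/24$ fraction of the seeds.*
2. *Suppose the core block of $Q_*$ lies between $\Lambda_y/2$ and $4\Lambda_y$. Then every $Q$ of distortion at most $\sqrt{Rk/512}$ accepts $y$.*

*Proof.* **Part 1.** Let $\kappa$ be the trace of the core block. By Markov's inequality, $Q(e_j)\le2\kappa/k$ with probability at least $1/2$.

The products $v_av_b$ with $0\le a<b\le k$ have mean zero and are orthonormal. Hence

$$\mathbb E\,Q(v)=\kappa,\qquad\mathbb E\,Q(v)^2=\kappa^2+4\sum_{a<b}Q_{ab}^2\le3\kappa^2.$$

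The Paley–Zygmund inequality gives $Q(v)>\kappa/2$ with probability at least $1/12$. The two events are independent, and together they imply $Q(v)>\frac k4Q(e_j)$.

**Part 2.** Let $D=Rk/512$ and $\alpha Q_*\preceq Q\preceq\alpha DQ_*$. Put $v'=v-v_je_j$. Then $\Lambda_y(v')=2K$ and $\Lambda_y(e_j)\ge KR$. It follows that $Q(v')\le8\alpha DK$ and $Q(e_j)\ge\alpha KR/2$. Thus

$$Q(v)\le2Q(v')+2Q(e_j)\le\Big(\frac{32D}{R}+2\Big)Q(e_j)\le\frac k8Q(e_j),$$

where the last step uses $k\ge32$. ∎

*Proof of Theorem 1.2.* Let $k$ be the largest power of two below $\tau$. Put $R=\lfloor\epsilon d/24\rfloor\ge k$ and $K=\lceil5/\epsilon\rceil$. For each seed, give every switch a scalar variable $s$ of multiplicity one and the constraints

$$s+b_\pi^\top Zb_\pi\le1+\epsilon\cdot\mathbf 1[\pi\ne\pi^*].$$

This uses $k+1+K(1+k+R)\le d$ columns. Fill any remaining columns with independent variables $x_c\le1$.

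By (2), Lemma 5.3 applies with $\gamma=\epsilon$. Its solution is feasible. It satisfies the KKT conditions with multiplier $1/s$ on each selected constraint, so it is optimal. By Lemma 5.1, the core block of $Q_*$ lies between $\Lambda_y$ and $2\Lambda_y$.

Changing the seed only rescales rows, by factors $(1+\epsilon)^{\pm1/2}$. Each row has at most three nonzeros. The bags consisting of the core and one scalar column give treewidth at most $k+1\le\tau$.

Finally, any $Q$ rejects some seed. For that seed its distortion exceeds $\sqrt{Rk/512}=\Omega(\sqrt{\epsilon d\tau})$. ∎

## 6 Analysis of the Depth Lower Bound

### 6.1 From Circuits to Networks

A *network* is an ordered list of nodes, each with a nonempty list of *actions*. An action is either a constant in $\{0,1\}$ or the average of a list of earlier nodes. The value $V_g\in[0,1]$ of node $g$ is the largest value of its actions.

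**Lemma 6.1 (Sum-check network).** *From a circuit with $S=2^m\ge4$ gates, each a NAND gate or a constant, one can construct in space $\mathrm{polylog}\,S$ a network of size $2^{O(\log^2S)}$. Its numbers of nodes and actions depend only on $S$. For each gate $g$ and bit $c$, it has a node $[g,c]$ of value $1$ if $g$ evaluates to $c$, and of value at most $1/2$ otherwise.*

This is a standard use of sum-check. Appendix C gives a proof.

### 6.2 Driving the Switches

Suppose each switch has $\ell\le S$ and comes with a circuit of $2S$ gates, in which gates $g_1,\dots,g_\ell$ evaluate to the bits of $\pi^*$. Let $N$ be the number of nodes in its network. Set

$$M=2N+2,\qquad\theta=\frac1{4M}.$$

Each switch gets its own scalar variables. These are $s$, of multiplicity $1$, and for each node $g$ a pair $u_g^+,u_g^-$, of multiplicities $M$ and $M+1$. The constraints are

$$\begin{aligned}
u_g^++u_g^-&\le2&&\text{for each node }g,\\
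u_g^-&\le1-\theta c&&\text{for each constant action }c\text{ of }g,\\
u_g^-+\operatorname{avg}_{h\in H}u_h^+&\le2&&\text{for each averaging action }H\text{ of }g,\\
s+\frac1\ell\sum_{p=1}^\ell u^+_{[g_p,\pi_p]}+b_\pi^\top Zb_\pi&\le2+\theta&&\text{for each }\pi\in\{0,1\}^\ell.
\end{aligned}$$

This program can be written down without evaluating any circuit.

**Lemma 6.2 (Exact simulation).** *Suppose Lemma 5.3 applies with $\gamma=\theta/(2S)$. Then its $Z$ and $s$, together with $u_g^\pm=1\pm\theta V_g$, are optimal.*

*Proof.* **Feasibility.** The first constraints are tight. The action constraints say that $V_g$ is at least the value of each action, and they are tight for a best action.

In the last constraints, the average of the $u^+$ variables equals $1+\theta$ for $\pi=\pi^*$. For every other $\pi$ it is at most $1+\theta-\theta/(2\ell)$. By Lemma 5.3 all these constraints hold, and the selected one is tight.

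**Multipliers.** Give the selected constraint multiplier $1/s$. This gives stationarity in $s$ and, by Lemma 5.3, in $Z$. Let $f_h$ be the coefficient of $u_h^+$ in that constraint, divided by $s$. Then $\sum_hf_h\le2$.

Fix a best action for each node $g$, and let $p_{gh}$ be the coefficient of $u_h^+$ in its constraint. Define, in reverse order of the nodes,

$$\kappa_h=\frac{M+1}{u_h^-}-\frac M{u_h^+},\qquad\lambda_h=\kappa_h+f_h+\sum_g\lambda_gp_{gh},\qquad\lambda_h'=\frac{M+1}{u_h^-}-\lambda_h.$$

Assign $\lambda_h$ to the chosen action of $h$, and $\lambda_h'$ to the constraint $u_h^++u_h^-\le2$. All other multipliers are zero. Stationarity in $u_h^-$ and $u_h^+$ follows from

$$\lambda_h+\lambda_h'=\frac{M+1}{u_h^-},\qquad\lambda_h'+f_h+\sum_g\lambda_gp_{gh}=\frac M{u_h^+}.$$

**Signs.** We have $1\le\kappa_h\le1+\theta(3M+2)\le2$, so $\lambda_h\ge0$.

Start mass $\kappa_g+f_g$ at each node $g$, and let it move to earlier nodes with probabilities $p_{gh}$, stopping at constant actions. Then $\lambda_h$ is the total mass that visits $h$. No walk visits a node twice, so $\lambda_h\le2N+2=M$. Hence $\lambda_h'\ge1$.

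The KKT conditions hold, and the objective is concave. ∎

### 6.3 Decoding from Exclusions

For $x\in\{0,1\}^S$ and $I=(i_1,\dots,i_r)\in\{1,\dots,S\}^r$, write $x_I=(x_{i_1},\dots,x_{i_r})$. Let $\varphi(I,y)\in[0,1]$ be defined for $y\in\{0,1\}^r$.

A *predictor* is specified by a position $p$ and by all entries of $I$ and $y$ outside that position. On input $i$, it sets $i_p=i$ and returns

$$h(i)=\varphi(I,y)|_{y_p=0}-\varphi(I,y)|_{y_p=1}.$$

**Lemma 6.3 (Short description).** *Suppose $\varphi(I,x_I)-\mathbb E_y\varphi(I,y)\ge1/48$ for every $I$, where $y$ is uniform. Then there is a list of $O(r^2\log S)$ predictors whose sum has sign $(-1)^{x_i}$ at every $i$.*

*Proof.* Fix a distribution $\mu$ on $\{1,\dots,S\}$ and draw $I\sim\mu^r$. Let $y^{(p)}$ agree with $x_I$ in the first $p$ positions and be uniform elsewhere. By telescoping, some $p$ satisfies

$$\frac1{48r}\le\mathbb E\,\varphi(I,y^{(p)})-\mathbb E\,\varphi(I,y^{(p-1)})=\frac12\,\mathbb E\big[h(i_p)(-1)^{x_{i_p}}\big].$$

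Here $h$ is specified by the other entries of $I$ and $y^{(p)}$, which are independent of $i_p$. So some fixed predictor has correlation at least $1/(24r)$ with $(-1)^{x_i}$ under $\mu$.

By the minimax theorem, some distribution on predictors has this correlation at every $i$. Sample $O(r^2\log S)$ predictors from it, and apply Hoeffding's inequality and a union bound. ∎

### 6.4 Proof of Theorem 1.1

We may assume that $\delta\le(1+t)/2$. Let $C$ be a circuit with $S$ gates, where $S$ is a large power of two. Let $x\in\{0,1\}^S$ be its gate values.

**The instances.** Put $r=5\nu$. For a tuple $I$ of $r$ gates, use the switches of Section 5.3 with seed $x_I$ and $K=40SM$.

Each selector bit is a constant, a gate of $C$, or a parity of at most $4\nu$ gates of $C$. We will have $\nu=O(\log^2S)$. Each switch can therefore be given its own circuit of $2S$ gates, consisting of $C$, at most one parity computation, and padding.

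Form the program of Section 6.2. Round its matrix to $O(\log d)$ bits as in Lemma 5.2, and call the result $A_I$. Since $5/K=\theta/(2S)$, inequality (2) and Lemmas 6.2, 5.1 and 5.2 show that

$$\Lambda_{x_I}/2\ \preceq\ \text{core block of the John matrix of }A_I\ \preceq\ 4\Lambda_{x_I}.\tag{3}$$

**Their size.** There are $K(1+k+R)\le3KR$ switches. Each owns $W_0=N(2M+1)+1$ columns and has at most $k+2^{O(\log^2S)}$ constraints. Each constraint gives at most $2(W_0+1)$ rows, with at most $W_0+2$ nonzeros each.

List the scalar columns switch by switch. The core together with a sliding window of $W_0$ columns gives a smooth decomposition of width $\tau=k+W_0$. Hence there is $W=2^{O(\log^2S)}$, independent of $k$ and $R$, such that

$$R\le d\le RW,\qquad\tau\le k+W,\qquad\mathrm{nnz}(A_I)\le RkW.$$

Fix a positive rational $\eta\le\min\{t,\delta\}/4$. Let $R$ be the least power of two with $R^\eta\ge W$. Let $k$ be a power of two between $R^{t-2\eta}/4$ and $R^{t-2\eta}$. For large $S$, we have $32\le k\le R$, $\tau\le d^t$ and $\mathrm{nnz}(A_I)\le d^{1+t}$. Moreover,

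$$d^{1+t-2\delta}\le R^{(1+\eta)(1+t-2\delta)}\le R^{1+t-6\eta}\le Rk/512,\tag{4}$$

where the first step uses $d\le R^{1+\eta}$, the second uses $\delta\ge4\eta$, and the last holds for large $R$. The instance has length $2^{O(\log^2S)}$ and can be constructed from $(C,I)$ in space $\mathrm{polylog}\,S$.

**Deterministic algorithms.** Let $\varphi(I,y)$ indicate whether the algorithm's output on $A_I$ accepts $y$. This function is computable in space $\mathrm{polylog}\,S$. By (3), (4) and Lemma 5.4,

$$\varphi(I,x_I)=1,\qquad\mathbb E_y\varphi(I,y)\le23/24.$$

Lemma 6.3 now gives a list of predictors that determines $x$. This list takes $O(r^3\log^2S)=\mathrm{polylog}\,S$ bits to describe.

Enumerate all such lists. For each one, check whether the assignment it defines satisfies every gate of $C$, recomputing bits when they are needed. Some list passes, and $x$ is the only assignment that can pass. We have thus evaluated $C$ in polylogarithmic space.

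**Randomized algorithms.** Replace any output that is not positive definite by the identity. Draw $O(r\log S)$ independent random strings, and let $\varphi(I,y)$ be the fraction of the corresponding runs on $A_I$ that accept $y$.

The bound $\mathbb E_y\varphi(I,y)\le23/24$ always holds. By Hoeffding's inequality and a union bound over the $S^r$ tuples, with probability at least $2/3$ we have $\varphi(I,x_I)\ge47/48$ for all $I$. Lemma 6.3 then applies. The same search, with the random strings as additional inputs, has polylogarithmic depth. ∎

## 7 Analysis of Small Treewidth Algorithms

### 7.1 Solving the Bags Separately

*Proof of Theorem 1.3.* An Euler tour of the decomposition lists fewer than $2d$ bags, with consecutive bags adjacent. Cut it into at most $3d/\tau$ runs of at most $\tau$ bags. By smoothness, each run covers at most $2\tau$ columns. Assign every row to a run that covers its support. This partitions the rows into groups.

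Consider a group $G$ with $n'$ rows and rank $\rho\le2\tau$. Restrict it to a basis of its columns, which preserves its column space. Run the iteration of [CCLY19] on this group with rounding. Start from $w_{1,i}=1/n'$, and let $w_{h+1,i}$ be the least multiple of $1/n'$ strictly above $w_{h,i}\sigma_i(w_h)$. Every iterate has entries at most $2$ and sum at most $\rho+1$.

Let $u$ be the average of the first $T=\lceil\log_2(2n')\rceil$ iterates. Then

$$\log\sigma_i(u)\le\frac1T\sum_{h=1}^T\log\sigma_i(w_h)\le\frac1T\log\frac{w_{T+1,i}}{w_{1,i}}\le\log2,$$

where the first step uses convexity of $\log\sigma_i$ [CCLY19, Lemma 3.4] and the second step telescopes. So $Q_G=\sum_{i\in G}u_ia_ia_i^\top$ satisfies $a_ia_i^\top\preceq2Q_G$ for all $i\in G$.

Output $Q=\sum_GQ_G$. Its weights sum to at most $(3d/\tau)(2\tau+1)\le9d$. Since $a_ia_i^\top\preceq Q_*$, we get $Q\preceq9dQ_*$.

For the other direction, let $B_G=\sum_{i\in G}w_i^*a_ia_i^\top\preceq Q_*$. Lemma 3.1 gives

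$$\sum_{i\in G}w_i^*=\mathrm{tr}(Q_*^{-1}B_G)\le\mathrm{rank}(B_G)\le2\tau.$$

Thus $B_G\preceq4\tau Q_G$. Summing over groups gives $Q_*\preceq4\tau Q$, so the distortion is at most $6\sqrt{d\tau}$.

An iteration costs $\widetilde O(n'\tau^2)$ operations per group. It has polylogarithmic depth because the weights have $O(\log n)$ bits. The Euler tour and the assignment of rows can be computed in logarithmic space.

Finally, the same trace argument for a single row gives $w_i^*\le1$. Hence $Q_*\preceq A^\top A\preceq nQ_*$. ∎

### 7.2 The Two-Star Example

*Proof of Theorem 1.4.* The algorithm starts from $w_1=(d/n)\mathbf 1$, iterates $w_{h+1,i}=w_{h,i}\sigma_i(w_h)$, and averages $w_1,\dots,w_T$.

Put $p=d/2-1$ and $\gamma=1/(8T)$. Take two disjoint stars, each with a center coordinate $z$ and leaf coordinates $x_1,\dots,x_p$. Each star has the rows

$$z,\qquad\sqrt c\,x_i,\qquad x_i\pm\sqrt\gamma\,z\qquad(1\le i\le p).$$

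In the first star, $c=1$, and only rows of the first two types are repeated, $p$ times each. In the second star, $c=1/(1-\gamma)$, and every row is repeated $p$ times. The treewidth is $1$ and $n=2pd$.

**The John ellipsoid.** By symmetry, $Q_*^{-1}$ is diagonal. In each star its leaf entry $X$ and center entry $Z$ maximize $p\log X+\log Z$ subject to $Z\le1$, $cX\le1$ and $X+\gamma Z\le1$.

In the first star, $Z=\min\{1,1/(\gamma(p+1))\}$, so the center entry of $Q_*$ is at least $\gamma p$. In the second star, $(X,Z)=(1-\gamma,1)$, so that entry is $1$.

**The iterates.** In either star, let $\zeta$ be the total weight of the first type. Let $\alpha$ and $\beta$ be the total weights per leaf of the other two types. The weighted matrix is diagonal, with entries $q_x=c\alpha+\beta$ and $q_z=\zeta+\gamma p\beta$. One iteration performs

$$\zeta\leftarrow\zeta/q_z,\qquad\alpha\leftarrow c\alpha/q_x,\qquad\beta\leftarrow\beta(1/q_x+\gamma/q_z).$$

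Initially $\zeta=\alpha=1/2$. We always have $\zeta\le1$. After the first update, the weights of a star sum to $p+1$, so $\alpha+\beta\ge1$.

In the second star, initially $\beta=1$. Each update multiplies $\beta/\alpha$ by at least $1-\gamma$. Hence $\beta\ge\alpha$ throughout, which gives $\beta\ge1/2$ and $q_z\ge\gamma p/2$.

In the first star, initially $p\beta=1$. We claim that the $h$-th iterate, for $h\le T$, satisfies

$$\zeta\ge1/2,\qquad p\beta\le2(1+2\gamma)^{h-1}<3.$$

These bounds imply $\gamma p\beta\le3/8\le\zeta$, so the next value of $\zeta$ is at least $1/2$. The first update multiplies $\beta$ by at most $2+2\gamma$, and later updates multiply it by at most $1+2\gamma$. The claim follows by induction, and it gives $q_z\le2$.

The bounds on $q_z$ survive averaging. The ratio of the output form to $Q_*$ is thus at least $\gamma p/2$ at the second center and at most $2/(\gamma p)$ at the first. The distortion is at least $\gamma p/2\ge d/(64T)$. ∎

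## 8 Conclusion

We studied how closely a few iterations can approach the true John ellipsoid. The existing treewidth algorithm can have distortion nearly linear in $d$, even on a forest. Solving groups of bags separately reduces this to $O(\sqrt{d\tau})$. For $\tau=d^t$ with fixed $t\in(0,1]$, no deterministic algorithm of polylogarithmic depth improves the exponent unless $\mathsf{EXP}=\mathsf{PSPACE}$. The same threshold holds for matrices with $d^{1+t}$ nonzeros.

## Appendix

### A Related Works

**John ellipsoid computation.** The algorithms of [CCLY19, CLS+25, WY24] target (1) or the rounding that it implies. The closest lower bound we know is the averaging barrier of [LYJ+26]. On a fixed $4\times2$ instance, it shows that the averaged iterate violates (1) by $\Theta(1/T)$. That paper also gives faster convergence after a condition-dependent setup phase, and leaves lower bounds for that phase open. Its barrier concerns one certificate for one iteration rule. Theorem 1.1 concerns the ellipsoid itself and all algorithms of small depth.

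**Parallel hardness of optimization.** Linear programming is $\mathsf P$-hard [DLR79], even for positive programs [TX98]. Those reductions use exact solutions. By Lemma 5.2, our setting requires a reduction that survives inverse-polynomial perturbations. Lemma 6.1 supplies one using known tools: the sum-check protocol [LFKN92], applied to successive steps of a computation as in [FL93, GKR15].

**Decoding.** Lemma 6.3 combines Yao's hybrid argument [Yao82] with the minimax and majority argument familiar from [Imp95]. The idea of recovering a uniquely verifiable witness from excluded answers appears in Sivakumar's work on membership comparability [Siv99].

### B Proof of Lemma 5.2

Let $P'$ be the perturbed polytope and $Q'$ its John matrix. Fix $x\in P$ and one constraint of the mixed program. Its rows evaluate to signed sums of the same terms $t_1,\dots,t_{h+1}$, one for each scalar column and one for the core.

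Averaging the squares of these sums gives $\sum_lt_l^2\le1$, so $\sum_l|t_l|\le d$. The perturbation therefore changes each row value by at most $1/(24d)$. The same argument applies from $P'$ to $P$, with relative changes at most $1/(12d^2)$. With $\xi=1/(12d)$, we obtain

$$P\subseteq(1+\xi)P',\qquad P'\subseteq(1+\xi)P.$$

The John ellipsoid of $P'$ lies in $(1+\xi)P$, so $a_i^\top Q'^{-1}a_i\le(1+\xi)^2$. Lemma 3.1 gives $\mathrm{tr}(Q'^{-1}Q_*)\le(1+\xi)^2d$. The same bound holds with the two matrices exchanged. Lemma 3.2 applies with $\Delta=6\xi d=1/2$, so all relative eigenvalues lie in $[1/2,2]$. ∎

### C Proof of Lemma 6.1

Identify the gates with $\{0,1\}^m$. Over $\mathrm{GF}(2)$, every gate obeys a rule

$$x(g)=c_0(g)+c_1(g)\,x(l(g))\,x(r(g)),$$

where $l(g)$ and $r(g)$ are its inputs. A NAND gate has $c_0=c_1=1$. A constant gate has $c_1=0$ and arbitrary inputs. Start from $x_0=0$ and apply all rules simultaneously to obtain $x_1,x_2,\dots$. Then $x_S$ gives the true gate values.

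Put $L=(2m+1)S$. Let $\mathbb F$ be a field of characteristic two and order $q\in[2mL,4mL]$. Extend each $x_i$ multilinearly to $\mathbb F^m$. For $e\in\{0,1\}$, let $U_e(z,a,b)$ be the multilinear extension of $c_e(z)\mathbf 1[a=l(z),\,b=r(z)]$. Define

$$G_i(z,a,b)=U_0(z,a,b)+U_1(z,a,b)\,x_{i-1}(a)\,x_{i-1}(b).$$

Then $x_i(z)=\sum_{a,b\in\{0,1\}^m}G_i(z,a,b)$, since both sides are multilinear in $z$ and agree on $\{0,1\}^m$.

We define tables $F_0,\dots,F_L$ on $\mathbb F^{3m}$, starting with $F_0=0$. For each $i=1,\dots,S$, append $2m+1$ tables, indexed by $j=0,\dots,2m$. Table $j$ is $G_i$ summed over the Boolean values of the first $j$ coordinates of $(a,b)$. The last of these tables is $x_i(z)$.

For $h\ge1$ and a point $o=(z,a,b)$, the value $F_h(o)$ is determined by a polynomial $p^*(\xi)=F_{h-1}(o(\xi))$ of degree at most $m$:

- If $j=0$, take $o(\xi)=(a+\xi(b-a),0,0)$. The value is $U_0(o)+U_1(o)p^*(0)p^*(1)$.
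- If $j\ge1$, obtain $o(\xi)$ by replacing coordinate $j$ of $(a,b)$ with $\xi$. The degree is at most two, and the value is $p^*(0)+p^*(1)$.

Write this rule as $F_h(o)=\psi_{h,o}(p^*)$.

The network has a node $(h,o,c)$ for each $0\le h\le L$, $o\in\mathbb F^{3m}$ and $c\in\mathbb F$. For $h=0$, its only action is the constant $\mathbf 1[c=0]$. For $h\ge1$, it has the constant action $0$. It also has one action for each polynomial $p$ of degree at most $m$ with $\psi_{h,o}(p)=c$. This action averages the nodes $(h-1,o(\xi),p(\xi))$ over $\xi\in\mathbb F$.

We show by induction that the node has value $1$ if $c=F_h(o)$, and at most $hm/q$ otherwise. In the first case, choose $p=p^*$. In the second case, every permitted $p$ differs from $p^*$ and so agrees with it in at most $m$ places. Its action has value at most $m/q+(h-1)m/q$.

Take $[g,c]=(L,(g,0,0),c)$, and note that $Lm/q\le1/2$. There are $(L+1)q^{3m+1}$ nodes. Besides one constant action per node, there are $Lq^{4m+1}$ averaging actions. Each can be written down in space $\mathrm{poly}(m)$. ∎

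### D Limitations

Theorem 1.1 concerns depth and space. It does not bound sequential time, and interior-point methods achieve constant distortion in polynomial time. The reduction has quasi-polynomial size, so it does not prove $\mathsf P$-completeness. It leaves a factor $d^{o(1)}$ undetermined and says nothing about polylogarithmic treewidth. Small distortion is also a stronger requirement than (1), so none of our results contradicts [CLS+25].
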